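\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{bm}
\newcommand{\sgn}{\mathop{\rm sgn}\nolimits}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{Lossy compression using parity trees without replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lossy compression of unbiased Boolean messages is analyzed for tree-like multilayer perceptrons with $K$ sign units, $N$ binary weights and Gaussian inputs, under optimal encoding and in the limit $N/K\to\infty$.
A short second moment argument proves that the parity tree attains the rate distortion function at every distortion $D<1/2$ if $K\ge3$, and at $D\le D_*\approx0.126$ if $K=2$.
This is the whole range in which Mimura and Okada found their replica symmetric solution to be stable.
The restriction cannot be removed: for $K=2$ and $D_*<D<1/2$ the Shannon bound is not attained.
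At every $D<1/2$ the committee tree misses the bound by at least a positive amount that does not depend on $K$.
\end{abstract}
\maketitle

\section{Introduction}

Statistical mechanics has supplied information theory with many codes, together with precise predictions of their performance.
In lossy compression the benchmark is Shannon's rate distortion function \cite{Cover}.
The replica method has been used to compare this benchmark with codes built from sparse matrices \cite{Murayama}, nonmonotonic perceptrons \cite{Hosaka} and multilayer perceptrons \cite{MO,Cousseau}.

The main result of Mimura and Okada \cite{MO} is that a parity tree with $K\ge2$ hidden units reaches the rate distortion function of an unbiased Boolean source.
Their derivation uses the replica limit, the replica symmetric (RS) ansatz, a numerical search for saddle points and an analysis of the replica Hessian.
The last step reveals an Almeida--Thouless (AT) instability for $K=2$ and $D\gtrsim0.126$.
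They leave an achievability bound without replicas as a problem for future work, and we know of no earlier solution.

Here the result is proved from the second moment of the number of good codewords and one elementary inequality.
The proof, in Sec.~\ref{sec:PT} and Appendix~\ref{app:ineq}, covers $K\ge3$, and $K=2$ up to and including the AT point.
Separate arguments in Appendix~\ref{app:conv} show that the statement is false for $K=2$ beyond that point, and confirm that the committee tree is not optimal.

The combination of a second moment with concentration is taken from the work of Martinian and Wainwright on low density codes \cite{MW}.
Aubin, Perkins and Zdeborov\'a \cite{APZ} applied the second moment to the storage capacity of symmetric binary perceptrons.
What has to be added for the parity tree is the inequality (\ref{eq:key}) below.

\section{Lossy compression}

The source message $\bm y$ is uniform on $\{1,-1\}^M$.
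It is encoded as a codeword $\bm s\in\{1,-1\}^N$, from which a decoder computes $\hat{\bm y}(\bm s)\in\{1,-1\}^M$.
The rate is $N/M$, and the distortion is the mean of $d(\bm y,\hat{\bm y})/M$, where $d$ is the Hamming distance.
Put $\theta=1-2D$ and
\begin{equation}
I(q)=\frac{1+q}2\ln(1+q)+\frac{1-q}2\ln(1-q)=\sum_{k\ge1}\frac{q^{2k}}{2k(2k-1)} .
\label{eq:I}
\end{equation}
With $h_2$ the binary entropy, the rate distortion function is
\[
R(D)=1-h_2(D)=I(\theta)/\ln2 .
\]
We use the standard estimates \cite{Cover} for the average $\bar z$ of $m$ independent unbiased signs and a fixed $q\in[0,1]$:
\begin{equation}
e^{-mI(q)-o(m)}\le \Pr[\bar z\ge q]\le e^{-mI(q)} .
\label{eq:binom}
\end{equation}

\section{Compression using multilayer perceptrons}

Split the codeword into $K$ blocks $\bm s_1,\dots,\bm s_K$ of length $n=N/K$.
Let $\bm x_l^\mu$, for $l\le K$ and $\mu\le M$, be independent standard Gaussian vectors in $\mathbb R^n$, independent of $\bm y$ and known to the encoder and the decoder.
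The committee tree and the parity tree of Ref.~\cite{MO} are, respectively,
\[
\hat y^\mu(\bm s)=\sgn\Bigl(\sum_{l=1}^K\sgn(\bm s_l\cdot\bm x_l^\mu)\Bigr),
\qquad
\hat y^\mu(\bm s)=\prod_{l=1}^K\sgn(\bm s_l\cdot\bm x_l^\mu),
\]
with $\sgn0=1$. The optimal encoder incurs the distortion
\[
\hat D=\frac1M\min_{\bm s}d(\bm y,\hat{\bm y}(\bm s)).
\]
All limits are taken along an arbitrary sequence with $M\to\infty$ and $n\to\infty$.
Thus $K$ may be fixed, or may grow with $K=o(N)$.

McDiarmid's inequality \cite{McD} applies to any function of $M$ independent variables that changes by at most $1/M$ when one variable is changed.
As a function of the pairs $(\bm x^\mu,y^\mu)$, where $\bm x^\mu=(\bm x_1^\mu,\dots,\bm x_K^\mu)$, the distortion $\hat D$ has this property, and the inequality states that
\begin{equation}
\Pr\bigl[\,|\hat D-E\hat D|\ge\epsilon\,\bigr]\le2e^{-2M\epsilon^2}.
\label{eq:conc}
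\end{equation}
Hence $E\hat D$ also describes a typical fixed choice of the input vectors.

\section{Analytical evaluation}

Let ${\cal N}(D)$ count the codewords with $d(\bm y,\hat{\bm y}(\bm s))\le MD$, which we call good.
In terms of $z^\mu(\bm s)=y^\mu\hat y^\mu(\bm s)$, a codeword is good when $\sum_\mu z^\mu(\bm s)\ge\theta M$.
For fixed $\bm s$ the $z^\mu(\bm s)$ are independent unbiased signs, so
\begin{equation}
E{\cal N}(D)=2^Ne^{-MI(\theta)+o(M)} .
\label{eq:first}
\end{equation}
If $N/M\to R(D)$, then $E{\cal N}(D')\to0$ for every $D'<D$. This gives Shannon's bound
\begin{equation}
\liminf E\hat D\ge D .
\label{eq:shannon}
\end{equation}
The question is when equality holds.

\subsection{Lossy compression using a committee tree}

\noindent{\bf Proposition 1.}
{\it For each $0\le D<1/2$ there is $\epsilon(D)>0$, independent of $K$, such that the committee tree has $\liminf E\hat D\ge D+\epsilon(D)$ whenever $N/M\to R(D)$ and $N/K\to\infty$.}
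\medskip

The proof is in Appendix~\ref{app:conv}.
It includes $K=1$, where the two trees coincide.

\subsection{Lossy compression using a parity tree}
\label{sec:PT}

By (\ref{eq:I}), $I(\theta)/\theta^2$ increases strictly from $1/2$ to $\ln2$ on $(0,1]$.
There is therefore a unique $D_*\in(0,1/2)$ such that, for $0\le D<1/2$,
\begin{equation}
D\le D_*\quad\Longleftrightarrow\quad R(D)\ge\frac8{\pi^2}(1-2D)^2 .
\label{eq:AT}
\end{equation}
The expression on the right is the AT line of Ref.~\cite{MO}, and $D_*\approx0.126$.

\medskip\noindent{\bf Theorem.}
{\it Let $0\le D<1/2$, $N/M\to R(D)$ and $N/K\to\infty$.
Suppose that $K\ge3$, or that $K=2$ and $D\le D_*$.
Then the parity tree has $\hat D\to D$ in probability and in mean.}

\medskip\noindent{\it Proof.}
First let $D>0$. For later use, assume only that $N/M\to R\ge R(D)$.

Take two codewords with block overlaps $q_l=\bm s_l\cdot\bm s_l'/n$.
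A random hyperplane separates $\bm s_l$ from $\bm s'_l$ with probability $\pi^{-1}\arccos q_l$.
The pairs $(z^\mu(\bm s),z^\mu(\bm s'))$ are thus independent pairs of unbiased signs with correlation
\[
c=\prod_{l=1}^K\frac2\pi\arcsin q_l .
\]
Such a pair has $Ee^{\lambda(z+z')}=\cosh^2\lambda+c\sinh^2\lambda$.
By Chernoff's bound, both codewords are good with probability at most $e^{M[J(|c|)-2I(\theta)]}$, where
\begin{equation}
J(c)=2I(\theta)+\min_{\lambda\ge0}\bigl[\ln(\cosh^2\lambda+c\sinh^2\lambda)-2\lambda\theta\bigr].
\label{eq:J}
\end{equation}
Appendix~\ref{app:ineq} shows that, under the hypotheses on $K$ and $D$,
\begin{equation}
J(|c|)\le\frac{R(D)}K\sum_{l=1}^KI(q_l).
\label{eq:key}
\end{equation}
In words, the gain from the correlation never exceeds the entropy that the overlaps cost.
In particular $MJ(|c|)\le n\sum_lI(q_l)+o(M)$, uniformly in the overlaps.

For a uniformly chosen pair of codewords the $q_l$ are independent.
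Each takes $n+1$ values, and by (\ref{eq:binom}) and symmetry the value $q$ has probability at most $e^{-nI(q)}$.
Together with (\ref{eq:first}), this gives
\begin{equation}
\frac{E{\cal N}(D)^2}{[E{\cal N}(D)]^2}
\le e^{o(M)}\prod_{l=1}^KEe^{nI(q_l)}
\le e^{o(M)}(n+1)^K=e^{o(M)} .
\label{eq:second}
\end{equation}
By the Cauchy--Schwarz inequality, $\Pr[\hat D\le D]=\Pr[{\cal N}(D)>0]\ge e^{-o(M)}$.
Comparison with (\ref{eq:conc}) yields $\limsup E\hat D\le D$.

For $D=0$ the rate is $1$, so this conclusion holds with every small positive number in place of $D$, and $E\hat D\to0$.
The theorem now follows from (\ref{eq:shannon}) and (\ref{eq:conc}).
\done

The condition on $D$ for $K=2$ is necessary.

\medskip\noindent{\bf Proposition 2.}
{\it If $K=2$, $D_*<D<1/2$ and $N/M\to R(D)$, then the parity tree has $\liminf E\hat D>D$.}
\medskip

This is proved in Appendix~\ref{app:conv}.

\section{Distribution of codewords}

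The same estimate recovers the RS entropy and the vanishing overlap found in Ref.~\cite{MO}.
Consider the parity tree with $K$ and $D$ as in the theorem, $D>0$, and $N/M\to R>R(D)$. Then
\begin{equation}
\frac1N\ln{\cal N}(D)\to\ln2-R^{-1}I(\theta)\quad\mbox{in probability}.
\label{eq:entropy}
\end{equation}
The upper bound follows from (\ref{eq:first}) and Markov's inequality.
For the lower bound, take $0<D'<D$ with $R\ge R(D')$, and put $k=\lceil E{\cal N}(D')/2\rceil$.
By (\ref{eq:second}) and the Paley--Zygmund inequality, ${\cal N}(D')\ge k$ with probability $e^{-o(M)}$.
The $k$th smallest of the $2^N$ distortions obeys (\ref{eq:conc}), for the same reason as the smallest one.
Hence ${\cal N}(D)\ge k$ with probability tending to one. Now let $D'\uparrow D$.

Next restrict the sum behind (\ref{eq:second}) to pairs with $K^{-1}\sum_lI(q_l)\ge\epsilon$.
By (\ref{eq:key}), the expected number of such pairs of good codewords is at most $[E{\cal N}(D)]^2e^{-M\epsilon[R-R(D)]+o(M)}$.
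By (\ref{eq:entropy}), they form a vanishing fraction of all pairs of good codewords.
Since $I(q)\ge q^2/2$, two good codewords drawn independently and uniformly satisfy $K^{-1}\sum_lq_l^2\to0$ in probability.

\section{Conclusion}

For an unbiased Boolean source, $0\le D<1/2$ and $N/K\to\infty$, the parity tree attains the Shannon bound exactly when $K\ge3$, or $K=2$ and $D\le D_*$.
Achievability needs only pairs of codewords, and the AT line marks a true loss of optimality.
The committee tree does not attain the bound, even as $K\to\infty$ with $K=o(N)$.

We have not determined the limiting distortion in the suboptimal cases, nor the improvement of the committee tree with $K$ that the RS curves of Ref.~\cite{MO} show.
The results concern the optimal encoder and do not supply an efficient one.

\appendix

\section{Evaluation of the pair exponent}
\label{app:ineq}

We prove (\ref{eq:key}) for $0<\theta<1$ by bounding its two sides.

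\subsection{The gain from correlation}

\noindent{\bf Lemma 1.}
{\it On $[0,1]$ the function $J$ is increasing, with $J(0)=0$, and it is a convex function of $\ln c$.
With $p=c/(1+c)$ and $w=\theta^2/[2I(\theta)]\le1$,}
\begin{equation}
J(c)/I(\theta)\le 2wp+(1-w)(6p^2-4p^3).
\label{eq:L1}
\end{equation}

The weaker bound with $w$ replaced by $1$ is the familiar consequence of Bonami's hypercontractive inequality; see Ref.~\cite{OPS}, where the pair exponent is also computed in variational form.
The refinement is what reaches the AT point.

\medskip\noindent{\it Proof.}
Since $\min_\lambda(\ln\cosh\lambda-\lambda\theta)=-I(\theta)$, we have $J(0)=0$ and $J(1)=I(\theta)$.
The bracket in (\ref{eq:J}) is strictly convex in $\lambda$.
At its minimum, $t=\tanh\lambda\in(0,1)$ satisfies $(1+c)t=\theta(1+ct^2)$, and $J'(c)=t^2/(1+ct^2)$.
Therefore $\xi=cJ'(c)$ lies in $[0,1/2)$ and satisfies
\[
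\xi(1-\xi)=\theta^2p(1-p).
\]
As $p\le1/2$, it follows that $\xi=dJ/d\ln c$ increases with $c$. This is the convexity. Moreover,
\[
\frac{dJ}{dp}=\frac{\xi}{p(1-p)}=\theta^2+p(1-p)\frac{\theta^4}{(1-\xi)^2}.
\]
Thus $(J-\theta^2p)/\int_0^px(1-x)\,dx$ is a weighted average over $[0,p]$ of the increasing function $\theta^4/(1-\xi)^2$.
It is at most its value at $p=1/2$, which is $12[I(\theta)-\theta^2/2]$.
This is (\ref{eq:L1}).
\done

\subsection{The cost of an overlap}

Put $w_*=\pi^2/(16\ln2)=0.889\ldots$ and $\psi(c)=c+(2w_*-1)c(1-c)$.
Condition (\ref{eq:AT}) says precisely that $w\le w_*$.

\medskip\noindent{\bf Lemma 2.}
{\it If $|q|\le1$ and $a=\frac2\pi\arcsin|q|$, then $I(q)\ge\psi(a^2)\ln2$.}

\medskip\noindent{\it Proof.}
On $[0,\pi/2)$ let $f(u)=I(\sin u)$ and $\ell(u)=\int_0^u\sec v\,dv\le\tan u$. Then
\[
f'=\ell\cos u,\qquad f''=1-\ell\sin u,\qquad f'''=-f'-\tan u,\qquad
f^{(5)}=\ell\cos u-\tan u-2\tan^3u\le0 .
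\]
By Taylor's formula,
\[
\frac{f(u)-u^2/2}{u^4}=\frac16\int_0^1(1-x)^3f^{(4)}(xu)\,dx ,
\]
which is nonincreasing in $u$.
Comparing $u=\pi a/2$ with the limit $u\to\pi/2$ gives
$I(q)\ge\frac{\pi^2}8a^2+(\ln2-\frac{\pi^2}8)a^4=\psi(a^2)\ln2$.
\done

\subsection{Comparison}

We claim that
\begin{equation}
J(a^K)\le I(\theta)\,\psi(a^2),\qquad 0\le a\le1 .
\label{eq:compare}
\end{equation}
Since $6p^2-4p^3\le2p$ for $0\le p\le1/2$, we may replace $w$ in (\ref{eq:L1}) by any larger number.

For $K\ge3$, replace it by $1$. Then $J(a^K)/I(\theta)\le2a^3/(1+a^3)$.
As $a^2+a-1\le a\le(1+a)/2$,
\[
\frac{2a^3}{1+a^3}=a^2+a^2(1-a)\frac{a^2+a-1}{1+a^3}\le a^2+\frac12a^2(1-a^2)\le\psi(a^2).
\]

For $K=2$ and $D\le D_*$, replace it by $w_*$ and put $c=a^2$. Then
\[
\psi(c)-2w_*p-(1-w_*)(6p^2-4p^3)
=\frac{c^2(1-c)}{1+c}\Bigl[w_*-(1-w_*)\frac{5+4c+c^2}{(1+c)^2}\Bigr]\ge0,
\]
because the last fraction is at most $5$ and $w_*>5/6$. This proves (\ref{eq:compare}).

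Finally let $a_l=\frac2\pi\arcsin|q_l|$.
Convexity in $\ln c$, then (\ref{eq:compare}), then Lemma 2 give
\[
J\Bigl(\prod_la_l\Bigr)\le\frac1K\sum_lJ(a_l^K)\le\frac{I(\theta)}{K\ln2}\sum_lI(q_l),
\]
where the first step is trivial if some $a_l=0$.
This is (\ref{eq:key}), and the proof of the theorem is complete.

\section{Cases in which the Shannon bound is not attained}
\label{app:conv}

\subsection{General case}

We use the planting idea of Refs.~\cite{ACO,KZ}.
Let $Q$ be the law of the inputs and the message.
For $0<\theta<1$, define the planted law $P_\theta$ as follows: draw the inputs and a uniform codeword $\bm s$, and obtain $\bm y$ by flipping each bit of $\hat{\bm y}(\bm s)$ independently with probability $D=(1-\theta)/2$.
Its density with respect to $Q$ is $L=2^{-N}\sum_{\bm s}\prod_\mu[1+\theta z^\mu(\bm s)]$.
Keeping only the best codeword, we find
\begin{equation}
\frac1M\ln L\ge I(\theta)-\frac NM\ln2-(\hat D-D)\ln\frac{1-D}D .
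\label{eq:plant}
\end{equation}
For any law $P$ with density $L$, any event $B$ and any $\epsilon>0$,
\begin{equation}
Q(B)\le Q[L<e^{-\epsilon M}]+e^{\epsilon M}P(B).
\label{eq:transfer}
\end{equation}

Call a sequence of laws $P$ {\it quiet} if $M^{-1}\ln L\to0$ in $Q$-probability.
Equivalently, $Q(B)\to0$ whenever $P(B)$ is exponentially small in $M$.
One direction is (\ref{eq:transfer}).
For the other, take $B=\{L<e^{-\epsilon M}\}$, and note that $Q[L>e^{\epsilon M}]\le e^{-\epsilon M}$.
Adjoining independent random variables does not change $L$.
It follows that quietness survives when the same randomized map is applied to $P$ and to $Q$.

\subsection{Committee tree: proof of Proposition 1}

Let $\bm V=\sum_\mu y^\mu\bm x^\mu$ and $B=\{|\bm V|^2/M\le N+0.1\,\theta^2M\}$.
Under $Q$, $|\bm V|^2/M$ is a $\chi^2_N$ variable, so $Q(B)\to1$.

Under $P_\theta$, condition on $\bm s$ and put $\bm e=\bm s/\sqrt N$.
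The variables $y^\mu\bm x^\mu\cdot\bm e$ are independent and identically distributed, and each has the absolute value of a standard Gaussian.
If $S$ is a sum of $K$ independent unbiased signs, their mean is
\[
\theta\sqrt{\frac2{\pi K}}\,E|S|\ge\theta\sqrt{\frac2{3\pi}}>0.46\,\theta ,
\]
since $E|S|\ge(ES^2)^{3/2}(ES^4)^{-1/2}\ge\sqrt{K/3}$ by H\"older's inequality.
Thus $\bm V\cdot\bm e\ge0.4\,\theta M$ except with exponentially small probability.

The parts of the $\bm x_l^\mu$ orthogonal to $\bm s_l$ are independent of $\bm y$.
They contribute a further $\chi^2_{N-K}$ variable to $|\bm V|^2/M$.
As $K=o(M)$ and $0.4^2>0.1$, Chernoff's bound gives $P_\theta(B)\le e^{-2\alpha M}$ for large $M$.
Here $\alpha>0$ depends only on a positive lower bound for $\theta$.

By (\ref{eq:transfer}), $Q[L<e^{-\alpha M}]\to1$.
For $D>0$, (\ref{eq:plant}) gives the proposition with $\epsilon(D)=\alpha/\ln[(1-D)/D]$.
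At rate $1$, fix an $\alpha$ valid for all $\theta\ge1/2$, and choose $\theta\in[1/2,1)$ with $\ln2-I(\theta)<\alpha$.
Then (\ref{eq:plant}) gives $\liminf E\hat D\ge(1-\theta)/2>0$.
\done

\subsection{Parity tree with $K=2$: proof of Proposition 2}

We need an approximate log-concavity of spherical integrals.
Its limiting form is implicit in the formula of Guionnet and Ma\"\i da \cite{GM}; we give a direct proof.
Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^n$.

\medskip\noindent{\bf Lemma 3.}
{\it Let $H$ be a symmetric $n\times n$ matrix with $\|H\|\le Cn$, and let
\[
F(r)=r^{n/2}\int e^{r\bm u\T H\bm u/2}\,d\sigma(\bm u).
\]
For large $n$ and $r_1,r_2\in[1/2,1]$ with midpoint $\bar r$, we have $F(r_1)F(r_2)\le C'nF(\bar r)^2$, where $C'$ depends only on $C$.}

\medskip\noindent{\it Proof.}
Under the measure $m(d\bm v)=e^{\bm v\T H\bm v/2}d\bm v$ on $\mathbb R^n$, the squared norm has density $c_nF(r)/r$, where $c_n$ depends only on $n$.
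On $[1/4,2]$ we have $(\ln F)'=O(n)$.
So for fixed $k$ and $r\in[1/2,1]$, the shell $S_k(r)=\{\bm v:\bigl||\bm v|^2-r\bigr|\le k/n\}$ has mass within a constant factor of $c_nF(r)/n$.

Rotate a pair $(\bm v,\bm v')\in S_1(r_1)\times S_1(r_2)$ to $(\bm v\cos\phi+\bm v'\sin\phi,\ \bm v'\cos\phi-\bm v\sin\phi)$.
The two squared norms have constant sum, have derivatives at most $3$ in absolute value, and are exchanged at $\phi=\pi/2$.
They are therefore equal at some angle.
At the nearest of the angles $j\pi/(2n)$, $0\le j\le n$, both vectors lie in $S_4(\bar r)$.
Each rotation preserves $m\otimes m$, so $m(S_1(r_1))\,m(S_1(r_2))\le(n+1)\,m(S_4(\bar r))^2$.
\done

Put $\rho=2\theta/\pi$ and $\kappa=\lim M/n=2/R(D)$.
By (\ref{eq:AT}), the hypothesis $D>D_*$ means that $\rho^2\kappa>1$.
Suppose that the proposition fails, and pass to a subsequence with $E\hat D\to D$.
By (\ref{eq:conc}) and (\ref{eq:plant}), $P_\theta$ is quiet.
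We shall derive from it a family of quiet laws that contradicts Lemma 3.

\medskip\noindent{\it Step 1: passing to a Gaussian law.}
Let $X$ and $W$ be the $M\times n$ matrices with rows $\bm x_1^\mu$ and $y^\mu\bm x_2^\mu$.
Under $Q$ they are independent standard Gaussian matrices.
Replace them by $OXO_1$ and $OWO_2$, where $O,O_1,O_2$ are independent uniform orthogonal matrices.
This preserves $Q$ and turns $P_\theta$ into the law $P^\nu$ of
\begin{equation}
X=\bm a\bm u\T+G(\bm1-\bm u\bm u\T),\qquad W=\bm b\bm v\T+G'(\bm1-\bm v\bm v\T).
\label{eq:spike}
\end{equation}
Here $\bm u,\bm v,G,G'$ and the pair $(\bm a,\bm b)$ are independent, $\bm u,\bm v\sim\sigma$, and $G,G'$ are standard Gaussian matrices.
The pair $(\bm a,\bm b)$ is invariant under simultaneous rotations of $\mathbb R^M$, so it is specified by the law $\nu$ of its $2\times2$ Gram matrix $\Gamma$.
This is the Gram matrix of $M$ independent rows $(a_\mu,b_\mu)$, each with density $1+\theta\sgn(a_\mu b_\mu)$ relative to the standard Gaussian.
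In particular $E\Gamma=M\Sigma$, where $\Sigma$ has diagonal entries $1$ and off-diagonal entries $\rho$.

Define a second law by taking $W$ standard Gaussian and $X$ as in (\ref{eq:spike}), with
\[
\bm a=\rho W\bm h+\sqrt{1-\rho^2}\,\bm g ,
\]
where $\sqrt n\,\bm h\in\mathbb R^n$ and $\bm g\in\mathbb R^M$ are new standard Gaussian vectors.
Setting $\bm v=\bm h/|\bm h|$ and $\bm b=W\bm v$ shows that this law has the form $P^{\nu'}$.
Given $|\bm h|$, its Gram matrix has the Wishart density \cite{Muirhead}
\begin{equation}
\frac{(\det\Gamma)^{(M-3)/2}\exp[-\frac12\tr(\Sigma'^{-1}\Gamma)]}{4\pi(M-2)!\,(\det\Sigma')^{M/2}},
\label{eq:wishart}
\end{equation}
where the covariance $\Sigma'$ of one row tends to $\Sigma$ as $|\bm h|\to1$.

Fix $\epsilon>0$. Since $|\bm h|\to1$ in probability, Stirling's formula gives a $\tau>0$ such that, for large $M$, the density of $\nu'$ is at least $e^{-\epsilon M}$ on $U=\{\|\Gamma/M-\Sigma\|\le\tau\}$.
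The density of $\nu$ is at most $1$.
Indeed, by (\ref{eq:wishart}) with $M=3$ and $\Sigma'=\bm1$, the Gram matrix of its first three rows has density at most $2^3/(4\pi)$, and convolution preserves this bound.
Also $\nu(U^c)$ is exponentially small by Chernoff's bound.
For every event $B$ we obtain
\[
P^\nu(B)\le e^{\epsilon M}P^{\nu'}(B)+\nu(U^c).
\]
Since $P^\nu$ is quiet and $\epsilon$ is arbitrary, $P^{\nu'}$ is quiet.

\medskip\noindent{\it Step 2: adding noise.}
Under $P^{\nu'}$ and given $W$, the vector $\bm a$ is centered Gaussian with covariance $\bm1+\Delta$, where $\Delta=\rho^2(WW\T/n-\bm1)$.
Let $\delta_\mu\ge-\rho^2>-1$ be the eigenvalues of $\Delta$, and multiply $X$ on the left by an orthogonal matrix, depending only on $W$, that diagonalizes $\Delta$.
Given $W$ and $\bm u$, the rows $\bm X_\mu$ are now independent centered Gaussians with covariances $\bm1+\delta_\mu\bm u\bm u\T$.

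For $0<r\le1$, put $\eta_\mu=r/[1+(1-r)\delta_\mu]\in(0,1]$.
Replace $\bm X_\mu$ by $\sqrt{\eta_\mu}\,\bm X_\mu+\sqrt{1-\eta_\mu}\,\bm g_\mu$, with new standard Gaussian vectors $\bm g_\mu$.
Both operations preserve $Q$, and the second changes $\delta_\mu$ to
\[
\eta_\mu\delta_\mu=\frac{rt_\mu}{1-rt_\mu},\qquad t_\mu=\frac{\delta_\mu}{1+\delta_\mu}.
\]
The resulting law is quiet, and its density with respect to $Q$ is
\[
L_r=\prod_\mu(1-rt_\mu)^{1/2}\int e^{r\bm u\T H\bm u/2}\,d\sigma(\bm u),
\qquad H=\sum_\mu t_\mu\bm X_\mu\bm X_\mu\T .
\]
The weights $t_\mu$, and the threshold $\sum_\mu\delta_\mu^2=n$ that appears next, are those of the optimal spectral method for phase retrieval \cite{MM}.

\medskip\noindent{\it Step 3: the contradiction.}
Let $F$ be the function of Lemma 3 for this $H$.
For each fixed $r\in(0,1]$, quietness says that, in $Q$-probability,
\[
\ln F(r)=A(r)+o(n),\qquad A(r)=\frac n2\ln r-\frac12\sum_\mu\ln(1-rt_\mu).
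\]
Differentiation gives
\[
A''(r)=\frac1{2r^2}\Bigl(\sum_\mu\eta_\mu^2\delta_\mu^2-n\Bigr).
\]
We use two standard facts about an $M\times n$ standard Gaussian matrix with $M/n\to\kappa$ \cite{BS}: in probability, $\|W\|/\sqrt n\to1+\sqrt\kappa$ and $M^{-1}\tr(WW\T/n-\bm1)^2\to\kappa$.
By the first, applied to $W$ and to $X$, the $\delta_\mu$ and $t_\mu$ are uniformly bounded and $\|H\|=O(n)$, with probability tending to one.
By the second, $n^{-1}\sum_\mu\delta_\mu^2\to\rho^4\kappa^2>1$.

When the $\delta_\mu$ are bounded, $\eta_\mu\to1$ uniformly as $r\to1$.
So there are constants $r_0\in[1/2,1)$ and $\alpha>0$ such that $A''\ge\alpha n$ on $[r_0,1]$, with probability tending to one.
It follows that
\[
\ln F(r_0)+\ln F(1)-2\ln F\Bigl(\frac{1+r_0}2\Bigr)\ge\frac{\alpha(1-r_0)^2}4\,n-o(n)
\]
in probability. By Lemma 3 the left side is at most $\ln(C'n)$, a contradiction.
\done

\end{document}
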